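# On the Computational Tractability of the (Mean Absolute) Shapley Values

Claude

*Autonomous unpublished manuscript*

## Abstract

Features are commonly ranked by their mean absolute SHAP value over a dataset. Complexity comparisons of the SHAP variants concern a single input or a signed average, and they single out Conditional SHAP as the hardest variant. We show that for the mean absolute value this order can reverse. Under empirical distributions, the conditional score has a fully polynomial randomized approximation scheme (FPRAS) for **every classifier**, although the individual terms of the mean are #P-hard to approximate. The interventional and baseline scores are NP-hard to approximate for hard-voting forests and neural networks. For regression, the conditional score is #P-hard to approximate within any polynomial factor, already for linear models on ternary features. On binary features, it has a quasi-polynomial scheme for every model. Under hidden Markov models, one can decide in polynomial time whether the conditional score of a weighted automaton is zero, yet approximating it is #P-hard.

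**Table 1.** Mean absolute SHAP under empirical distributions. Approximation refers to relative error. The last column is new, and exact computation is #P-hard in each of its cells. The middle column follows from Marzouk et al. (2025a).

| Models | Baseline, Interventional | Conditional |
|---|---|---|
| Hard-voting forests, ReLU classifiers | NP-hard to approximate | **FPRAS** |
| Regression trees and ensembles, linear models; binary features | PTIME | **Quasi-polynomial scheme** |
| The same models; ternary features | PTIME | **#P-hard to approximate** |

SHAP (Lundberg and Lee, 2017) has several variants, which differ in how they fill in missing features. Marzouk, Bassan, Katz and de la Higuera (2025a) compared their complexity across many models and distributions. Wherever their classification separates a tractable variant from an intractable one, the intractable one is Conditional SHAP. Its hardness under empirical distributions goes back to Van den Broeck et al. (2021).

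Marzouk et al. also study a global score, the expectation of the local value. For Conditional and Interventional SHAP, this expectation is always zero (Proposition 1). The score reported in practice is the mean *absolute* value (Lundberg et al., 2020). This suggests a question that appears not to have been asked:

> Once the cancellation is removed from the global score, is Conditional SHAP still the hardest variant?

Exact computation of the conditional score turns out to be hard even for trivial models, so we study relative error. Additive error is easy for bounded models, by sampling. However, it cannot distinguish a small score from zero or compare two small scores.

**Our contributions.**

- *Positive results (Section 2).* We give an FPRAS for all classifiers, a quasi-polynomial scheme for all models on binary features, and a zero test under hidden Markov models.
- *Negative results (Section 3).* The FPRAS cannot be made exact. It also cannot be extended to regression, to a single input, or to hidden Markov models. Each of these four problems is #P-hard.
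- *Relations (Section 4).* It follows that neither Conditional nor Interventional SHAP is uniformly the easier variant.

### Key Takeaways

1. **The gap between the variants runs in both directions.** For complex classifiers, the conditional score is the only one of the three that can be approximated efficiently.
2. **Hard voting can be easier than soft voting.** For the conditional score, the obstacle is the numerical precision of the outputs.
3. **A mean can be easier than its terms.** A positivity identity limits cancellation over the whole dataset, but not at a single row.
4. **Two-valued and three-valued features behave differently.** Unique factorization of multilinear polynomials rules out exponential cancellation in the binary case.

The main text outlines the longer arguments, and the appendix proves them in full.

## 1 Background

### 1.1 Model Types

There are $n$ features with finite domains. All parameters are rationals written in binary, and all models can be evaluated in polynomial time. A *classifier* takes values in $\{0,\dots,c\}$, with $c$ written in unary. This includes the indicator of a predicted class.

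As in Marzouk et al. (2025a), a *linear model* is an affine function of the indicators $\mathbf 1[x_j=\sigma]$. A *regression ensemble* is a weighted sum of decision trees, and a *hard-voting forest* returns their majority vote. A *weighted automaton* (WA) computes $\alpha^\top A_{1,x_1}\cdots A_{n,x_n}\beta$, where we allow the matrices to depend on the position.

### 1.2 Distributions

An *empirical distribution* is uniform over a list $R$ of $m$ rows $x^1,\dots,x^m$, with repetitions allowed. We write $f_r=f(x^r)$ and regard functions on the dataset as vectors indexed by $R$.

The probability mass function of a *hidden Markov model* (HMM) is a WA. HMMs include naive Bayes distributions, in which the features are independent given a hidden class.

### 1.3 The (Mean Absolute) Shapley Values

Let $X$ follow the data distribution, and let $x^{\rm ref}$ be a reference input. The conditional, interventional and baseline value functions are
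$$v_C(x,S)=\mathbb E[f(X)\mid X_S=x_S],\quad v_I(x,S)=\mathbb E f(x_S;X_{\bar S}),\quad v_B(x,S)=f(x_S;x^{\rm ref}_{\bar S}).$$

Fix a feature $i$. Sums over $S$ range over subsets of $[n]\setminus\{i\}$, and $S+i$ means $S\cup\{i\}$. Put $w_s=1/\big(n\binom{n-1}{s}\big)$, so that $\sum_S w_{|S|}=1$. For $*\in\{C,I,B\}$, define
$$\phi_*(x)=\sum_S w_{|S|}\big(v_*(x,S+i)-v_*(x,S)\big),\qquad \Gamma_*=\mathbb E\,|\phi_*(X)|.$$

The next observation is elementary, and we claim no novelty for it. It shows why the absolute value is needed.

**Proposition 1.** *For every model and distribution, $\mathbb E\phi_C(X)=\mathbb E\phi_I(X)=0$ and $\mathbb E\phi_B(X)=-\phi_I(x^{\rm ref})$.*

*Proof.* The average of $\phi_*$ is the Shapley value of the game $V_*(S)=\mathbb E v_*(X,S)$. The game $V_C$ is constant. Since $w_s=w_{n-1-s}$, replacing a game $V(S)$ by $V(\bar S)$ negates its Shapley values. Finally, $V_I(S)=V_I(\bar S)$ and $V_B(S)=v_I(x^{\rm ref},\bar S)$. ∎

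Write $\delta_S(x)=v_C(x,S+i)-v_C(x,S)$, so that $\phi_C=\sum_S w_{|S|}\delta_S$. Equalities of functions and supremum norms refer to the support of $X$.

**Lemma 1.** *Suppose that $\mathbb E[g\mid X_{S+i}]=\mathbb E[g\mid X_S]$ for every $S$, as holds for $g=0$. Then $|\delta_S|\le2\|f-g\|_\infty$, and*
$$\sum_S w_{|S|}\,\mathbb E\delta_S^2=\mathbb E[(f-g)\phi_C]\le\|f-g\|_\infty\,\Gamma_C. \tag{1}$$
*In particular, $\Gamma_C=0$ if and only if every $\delta_S$ vanishes.*

*Proof.* The operator $\Pi_S=\mathbb E[\,\cdot\mid X_{S+i}]-\mathbb E[\,\cdot\mid X_S]$ is an orthogonal projection, and $\delta_S=\Pi_S(f-g)$. This gives the pointwise bound and the identity $\mathbb E\delta_S^2=\mathbb E[(f-g)\delta_S]$. Sum over $S$ with weights $w_{|S|}$. ∎

The left side of (1) is the *Shapley effect* of feature $i$ (Owen, 2014).

**Approximation as a computational problem.** A factor-$K$ approximation of $a\ge0$ is a number in $[a/K,Ka]$. An FPRAS achieves relative error $\varepsilon$ with probability $1-\eta$, in time polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.

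We call a quantity *#P-hard to approximate* if, for every polynomial $K$ in the input length, factor-$K$ approximation is #P-hard under polynomial-time Turing reductions.

## 2 Positive Complexity Results

### 2.1 Tractability for Classifiers

**Theorem 1.** *For classifiers under empirical distributions, $\Gamma_C$ has an FPRAS. More strongly, in the same time one can compute a vector $\hat\phi$ such that, with probability at least $1-\eta$,*
$$\max_r|\hat\phi(r)-\phi_C(x^r)|\le\varepsilon\,\Gamma_C. \tag{2}$$
*The algorithm uses the model only through $f_1,\dots,f_m$.*

Ordinary Shapley sampling does not achieve this. Take $k+1$ independent fair bits, and let $f$ be their parity. Let $n-k$ features, including $i$, be copies of the first bit, and let the other $k$ features be the remaining bits. Exactly one coalition has $\delta_S\ne0$, namely the set of those $k$ features. For $n=m=2^{k+1}$, its weight is $w_k=n^{-\Theta(\log n)}$, and $\Gamma_C=w_k/2$.

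The proof (Appendix C.1) clears the denominators of the conditional expectations. The squared numerators can be summed exactly over all coalitions, so coalitions can be sampled in proportion to them. Integrality bounds the resulting estimator from above. Inequality (1) bounds its target from below, within a polynomial factor.

The same sampler handles a second global score, with no restriction on the outputs.

**Corollary 1.** *Under empirical distributions, the Shapley effect has an FPRAS for every model.*

This is SAGE (Covert et al., 2020) with squared loss and labels $f(X)$. Marzouk et al. (2025a) list the complexity of SAGE among their open directions.

### 2.2 Regression on Binary Features

**Theorem 2.** *Under empirical distributions on $\{0,1\}^n$, guarantee (2) can be achieved for every model. The running time is $(nm)^{O(\log m)}$ times a polynomial in the input length, $1/\varepsilon$ and $\log(1/\eta)$.*

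The reason is structural. On binary features, $\Gamma_C$ measures how far $f$ is from depending only on an independent block of features.

**Proposition 2.** *Consider a dataset in $\{0,1\}^n$ on which feature $i$ is not constant. There is a set $U\not\ni i$ such that $X_U$ is independent of $X_{\bar U}$ and, for every real-valued $f$,*
$$(nm)^{-O(\log m)}\,\rho\le\Gamma_C\le2\rho,\qquad\text{where }\rho=\big\|f-\mathbb E[f\mid X_U]\big\|_\infty.$$
*The implied constant is absolute.*

The parity example has $\rho=1/2$, so the order of the exponent is optimal.

The proposition fails as soon as one feature takes three values. On the rows $(1,\bot),(1,1),(0,0)$ with outputs $1,-1,0$, feature 1 has $\Gamma_C=0$. Yet the two features are dependent and $f$ is not constant.

The proof (Appendix C.2) factors the generating polynomial of the dataset. Within one irreducible factor, a polynomial identity ties the marginal contributions of every feature to those of feature $i$. Mahler measure turns this identity into an inequality.

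### 2.3 Testing for Zero under HMMs

**Proposition 3.** *Given a WA and an HMM that read the features in the same order, one can decide in deterministic polynomial time whether $\Gamma_C=0$.*

The proof is in Appendix C.3.

## 3 Negative Complexity Results

### 3.1 When Conditional SHAP is Hard

**Theorem 3.**

1. *Under empirical distributions, computing $\Gamma_C$ exactly is #P-hard, even for binary features and $f(x)=x_1$.*
2. *Under empirical distributions on ternary features, $\Gamma_C$ is #P-hard to approximate for linear models, regression trees and regression ensembles.*
3. *Under empirical distributions on ternary features, $|\phi_C(x^r)|$ at a given row is #P-hard to approximate, even for a classification tree of depth two.*
4. *Under naive Bayes distributions on ternary features, and hence under HMMs, $\Gamma_C$ is #P-hard to approximate, even for $f(x)=\mathbf 1[x_n=1]$.*

The reductions (Appendix D) start from datasets in which every feature is a copy of feature 1 with some entries erased. Each coalition then acts like an electrical component that drives a current between two groups of rows.

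For part 2, a graph gadget drives a #P-hard current $\theta$ between two rows. A chain of small gadgets returns a chosen current $y$, halving the uncancelled remainder at each stage. The score is therefore proportional to $|\theta-y|$, up to an exponentially small error. Even crude approximations then let us search for $\theta$.

### 3.2 When Interventional and Baseline SHAP are Hard

**Proposition 4.** *For hard-voting forests and ReLU classifiers, approximating $\Gamma_I$ or $\Gamma_B$ within any factor is NP-hard, even on two-row datasets.*

*Proof.* We use the construction of Marzouk et al. (2025a). Given a 3-CNF formula $\Psi$ with $t$ clauses, put $f(x)=\Psi(x_1,\dots,x_{n-1})\wedge x_n$ and $i=n$. This is the majority vote of $t-1$ zero trees and $t$ trees that each compute one clause conjoined with $x_n$. It is also a ReLU classifier: treat $x_n$ as a further clause, and test whether the sum over clauses of $\mathrm{ReLU}(1-\sum\text{literals})$ is zero.

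Take the dataset $\{\mathbf 0,\mathbf 1\}$ and $x^{\rm ref}=\mathbf 0$. Then $\beta=\phi_B(\mathbf 1)=\sum_Sw_{|S|}\Psi(\mathbf 1_S)$ is positive exactly when $\Psi$ is satisfiable. Also $\phi_B(\mathbf 0)=0$ and $\phi_I(\mathbf 1)=\beta/2=-\phi_I(\mathbf 0)$. Thus $\Gamma_B=\Gamma_I=\beta/2$. ∎

## 4 Generalized Complexity Relations of SHAP Variants

**Corollary 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Under empirical distributions:*

1. *For hard-voting forests, $\Gamma_C$ has an FPRAS, while $\Gamma_I$ and $\Gamma_B$ do not.*
2. *For regression ensembles, $\Gamma_I$ and $\Gamma_B$ are computable in polynomial time, while $\Gamma_C$ has no FPRAS.*
3. *For classification trees, the mean of the numbers $|\phi_C(x^r)|$ has an FPRAS, while a specified one of them does not.*

*Proof.* Marzouk et al. (2025a, Theorem 2) show that $\phi_I(x)$ and $\phi_B(x)$ are computable in polynomial time for trees, regression ensembles and linear models under empirical distributions. Apply this to each row. The other statements follow from Theorems 1 and 3 and Proposition 4. ∎

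## Conclusion

For the mean absolute score, no SHAP variant is the easiest throughout. The interventional and baseline scores evaluate the model away from the data, so their cost depends on its architecture. The conditional score sees only the predictions on the data. Its cost depends on the precision of those predictions and on the number of values a feature can take.

# Appendix

## A Limitations and Future Work

We do not determine whether regression on binary features has an FPRAS. Theorem 2 shows that the problem is not NP-hard to approximate unless NP has randomized quasi-polynomial algorithms. The parity example limits only ordinary sampling.

The exponents in our running times are large and have not been optimized.

Theorem 3(2) uses outputs with $\Theta(n)$ bits. Superlogarithmic precision is needed for such a result, because Theorem 1 covers fixed-point outputs with logarithmically many bits.

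## B Extended Related Work

**The complexity of SHAP.** Conditional SHAP under an empirical distribution is the *cohort Shapley value* of Mase et al. (2019), with exact matching. Van den Broeck et al. (2021) proved its exact local computation #P-hard. They also proved a local threshold problem NP-hard under naive Bayes distributions. Theorem 3 gives #P-hardness of polynomial-factor approximation under both kinds of distribution. Arenas et al. (2023) excluded an FPRAS for local SHAP under the uniform distribution. There the difficulty comes from the model, a DNF formula.

**Global explanations.** Bassan et al. (2026) found that global sufficient and contrastive reasons can be easier than local ones under empirical distributions. Their arguments use monotonicity and sub- or supermodularity.

Interventional SHAP has a tensor-train representation for the models of Marzouk et al. (2025b). Bhattacharyya et al. (2026) approximate $\ell_1$ distances between low-rank objects of a related kind. Theorem 3(4) shows that such a route is unavailable for the conditional score under general HMMs.

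**Techniques.** Sampling from an exactly summable proxy follows Karp et al. (1989). Interpolation for #P-hardness, isolating a term of a sparse polynomial by halving, and testing a WA for zero by summing squares are standard devices.

The closest antecedent of Proposition 2 is due to Geiger and Heckerman (1993). They show that in a strictly positive binary distribution, two variables that are independent given every subset of the others lie in independent blocks. Proposition 2 is quantitative, allows arbitrary supports, and concerns conditional means of an arbitrary function. Its proof uses a polynomial $\Delta$ that Shpilka and Volkovich (2010) use to detect variable-disjoint factors.

## C Proofs of the Positive Results

Let $R_S(r)$ be the set of rows that agree with row $r$ on $S$. For $j\notin S$, put
$$Q^j_S(r)=\sum_{s\in R_{S+j}(r)}\ \sum_{t\in R_S(r)}(f_s-f_t).$$
Then
$$v_C(x^r,S+j)-v_C(x^r,S)=\frac{Q^j_S(r)}{|R_{S+j}(r)|\,|R_S(r)|}, \tag{3}$$
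and the denominator lies in $[1,m^2]$. We abbreviate $Q^i_S$ to $Q_S$.

### C.1 Proof of Theorem 1 and Corollary 1

Define $G(S)=\sum_rQ_S(r)^2$ and $Z=\sum_Sw_{|S|}G(S)$.

**Sampling.** Expanding the square gives
$$G(S)=\sum(f_s-f_t)(f_{s'}-f_{t'})\,\mathbf 1[S\subseteq A_{rsts't'}].$$
The sum runs over quintuples of rows with $x_i^r=x_i^s=x_i^{s'}$. The set $A_{rsts't'}$ consists of the features other than $i$ on which all five rows agree.

For $I\subseteq A\cap A'$, we have
$$\sum_{I\subseteq S\subseteq A'}w_{|S|}\mathbf 1[S\subseteq A]=\sum_k\binom{|A\cap A'|-|I|}{k}w_{|I|+k}.$$
For other $I$, the left side is zero. Hence $\sum_{I\subseteq S\subseteq A'}w_{|S|}G(S)$ is exactly computable in polynomial time, and so is $Z$.

If $Z=0$, all $\delta_S$ vanish and we return zero. Otherwise, these partial sums let us draw $S$ with probability $w_{|S|}G(S)/Z$, deciding one feature at a time. Fair coins simulate the required rational probabilities with negligible error.

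**The estimator.** Let $Y=Z\delta_S/G(S)$. Coalitions with $G(S)=0$ have $\delta_S=0$, so the mean of $Y$ is $\phi_C$.

For a classifier, $Q_S(r)$ is an integer. Therefore
$$|\delta_S(r)|\le|Q_S(r)|\le Q_S(r)^2\le G(S),$$
and $|Y(r)|\le Z$. On the other hand, (1) and (3) give
$$c\,\Gamma_C\ge\sum_Sw_{|S|}\frac1m\sum_r\delta_S(r)^2\ge\frac Z{m^5}.$$

Thus $|Y(r)|\le cm^5\Gamma_C$. By Hoeffding's inequality and a union bound over the rows, the average of $\lceil2c^2m^{10}\varepsilon^{-2}\ln(2m/\eta)\rceil$ independent copies of $Y$ satisfies (2). Its mean absolute entry is then within $\varepsilon\Gamma_C$ of $\Gamma_C$.

**Corollary 1.** Use the estimator $Z\sum_r\delta_S(r)^2/(mG(S))$. It is unbiased for the Shapley effect. By (3), it lies in $[Z/m^5,Z/m]$ whether or not the outputs are integers. Hoeffding's inequality applies again. ∎

### C.2 Proof of Proposition 2 and Theorem 2

For a polynomial $W$, let $\|W\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

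The Mahler measure $\operatorname{Mah}(W)$ is the geometric mean of $|W|$ over the torus $|z_1|=\dots=|z_n|=1$. We use three standard facts (Mahler, 1962).

- **(M1)** Mahler measure is multiplicative, and $\operatorname{Mah}(W)\le\|W\|$.
- **(M2)** If $W=u_0+u_1z_j+u_2z_j^2$ with each $u_k$ free of $z_j$, then $\operatorname{Mah}(u_k)\le2\operatorname{Mah}(W)$.
- **(M3)** A nonzero polynomial with integer coefficients has Mahler measure at least 1.

A *slice* of $W$ is obtained by prescribing the exponents of some variables and taking the corresponding coefficient, which is a polynomial in the other variables. Put $h=\lfloor2\log_2m\rfloor$ and $\kappa=(2m^2)^{h+1}$.

**Lemma 2.** *Let $W\ne0$ have at most $m^2$ terms and degree at most 2 in each variable. Some slice $W'$, prescribing at most $h$ of the variables occurring in $W$, satisfies $|W'|\ge\|W\|/\kappa$ on the whole torus. Consequently, $\|W\|\le2^h\kappa\operatorname{Mah}(W)$.*

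*Proof.* Let $a$ be the largest absolute coefficient of the current polynomial. Initially $a\ge\|W\|/m^2$.

If all other coefficients are at most $a/(2m^2)$ in absolute value, the polynomial has modulus at least $a/2$ on the torus, and we stop. Otherwise, choose a variable whose exponent differs in the two largest terms. Of the two slices containing these terms, pass to one with at most half of the terms. Its largest coefficient is at least $a/(2m^2)$.

There are at most $h$ such steps, which proves the first claim. The second follows from (M2). ∎

**Step 1: The independent block.** With $z^x=\prod_jz_j^{x_j}$, define the multilinear polynomials
$$P=\sum_rz^{x^r},\qquad F=\sum_rf_rz^{x^r}.$$
The irreducible factors of $P$ over $\mathbb Q$ involve disjoint sets of variables. Let $P_1$ be the factor involving $z_i$, and let $U$ index the variables absent from $P_1$.

Then $P=P_1(z_{\bar U})P_2(z_U)$, so $X_U$ and $X_{\bar U}$ are independent. The function $g=\mathbb E[f\mid X_U]$ satisfies the hypothesis of Lemma 1, because $\mathbb E[g\mid X_T]=\mathbb E[g\mid X_{T\cap U}]$ for every $T$. Hence $|\delta_S|\le2\rho$ and $\Gamma_C\le2\rho$. From now on, assume $\rho>0$.

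**Step 2: Encoding the marginal contributions.** For each feature $j$, define
$$W_j=P\,\partial_jF-F\,\partial_jP=\sum_{s,t:\ x^s_j=1,\ x^t_j=0}(f_s-f_t)\,z^{x^s+x^t}/z_j.$$
This polynomial is free of $z_j$. It has at most $m^2$ terms and degree at most 2 in each variable.

In the definition of $Q_S^j(r)$, the pairs with $s,t\in R_{S+j}(r)$ cancel. Since the features are binary, it follows that
$$Q^j_S(r)=\pm\sum_{\alpha:\ \alpha_S=2x^r_S}[z^\alpha]W_j. \tag{4}$$

Add the features of $\bar U$ to $U$ one at a time. By (3) and (4), adding $j$ changes the conditional expectation at any row by at most $\|W_j\|$. Therefore
$$\rho\le\sum_{j\in\bar U}\|W_j\|. \tag{5}$$

**Step 3: Comparing $W_j$ with $W_i$.** Fix $j\in\bar U\setminus\{i\}$, and let
$$\Delta=P\,\partial_i\partial_jP-\partial_iP\,\partial_jP=P_2^2\,\big(P_1\,\partial_i\partial_jP_1-\partial_iP_1\,\partial_jP_1\big).$$
This integer polynomial is free of $z_i$ and $z_j$. It is also nonzero. Otherwise, the irreducible polynomial $P_1$ would divide $\partial_iP_1$ or $\partial_jP_1$, each of which is nonzero and lacks a variable of $P_1$.

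Write $P=b+az_j$ and $W_i=u_0+u_1z_j+u_2z_j^2$, where $a=\partial_jP\ne0$. The substitution $z_j=-b/a$ leaves $W_j$ and $\Delta$ unchanged and makes $P$ vanish. After this substitution,
$$W_j=-Fa,\qquad\Delta=-a\,\partial_iP,\qquad W_i=-F\,\partial_iP.$$
We obtain the polynomial identity
$$\Delta\,W_j=-(u_0a^2-u_1ab+u_2b^2).$$

Since $\|a\|,\|b\|\le m$, facts (M3) and (M1) give
$$\operatorname{Mah}(W_j)\le\operatorname{Mah}(\Delta W_j)\le m^2\|W_i\|.$$
Together with Lemma 2 and (5), this yields
$$\rho\le n\,2^h\kappa\,m^2\,\|W_i\|. \tag{6}$$
In particular, $W_i\neq0$.

**Step 4: Finding a small coalition.** Apply Lemma 2 to $W_i$, and evaluate the slice at $(1,\dots,1)$. This gives a sum of coefficients of $W_i$, with at most $h$ exponents prescribed, whose absolute value is at least $\|W_i\|/\kappa$.

Eliminate each prescription $\alpha_k=1$ using
$$\mathbf 1[\alpha_k=1]=1-\mathbf 1[\alpha_k=0]-\mathbf 1[\alpha_k=2].$$
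The sum becomes a signed combination of at most $3^h$ sums in which all prescribed exponents are 0 or 2. By (4), each of these is zero or equals $\pm Q_S(r)$ for some row $r$ and some $S\not\ni i$ with $|S|\le h$.

By (3) and (6), one such pair $(S,r)$ satisfies
$$|\delta_S(r)|\ge\frac{\|W_i\|}{3^h\kappa m^2}\ge\frac\rho\Lambda,\qquad\text{where }\Lambda=n\,6^h\kappa^2m^4.$$
Since $w_{|S|}\ge n^{-h-1}$, Lemma 1 gives $\rho\,\Gamma_C\ge\rho^2/(n^{h+1}m\Lambda^2)$. This proves Proposition 2.

**Theorem 2.** If feature $i$ is constant, return zero. Otherwise, draw $S$ with probability $w_{|S|}$. The vector $\delta_S$ is unbiased for $\phi_C$, and its entries are bounded by $2\rho\le2n^{h+1}m\Lambda^2\,\Gamma_C$. By Hoeffding's inequality, $(nm)^{O(\log m)}\varepsilon^{-2}\log(2m/\eta)$ samples give (2). ∎

### C.3 Proof of Proposition 3

A *pattern* $p$ is an input in which some symbols are replaced by a wildcard. Define
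$$D(p)=\Pr[X\text{ matches }p],\qquad F(p)=\mathbb E\big[f(X)\,\mathbf 1[X\text{ matches }p]\big].$$
Both are WAs on patterns. Pointwise products are obtained by Kronecker products, and the wildcard's matrix is the sum of the symbols' matrices.

For $p$ with a wildcard at position $i$, let $p^\sigma$ have the symbol $\sigma$ there instead. Consider
$$F(p^\sigma)D(p)-F(p)D(p^\sigma).$$
This is zero if $D(p^\sigma)=0$. Otherwise, it equals $D(p)D(p^\sigma)\delta_S(x)$, where $S$ is the set of positions specified by $p$ and $x$ matches $p^\sigma$. By Lemma 1, $\Gamma_C=0$ exactly when the sum of its squares over all such $p$ and all $\sigma$ is zero.

For each $\sigma$, the square is a WA of polynomial size, built by direct sums and Kronecker products. Its sum over $p$ is computed by summing the matrices at each position other than $i$ and multiplying out. ∎

## D Proof of Theorem 3

### D.1 Erasure Datasets

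Throughout, $i=1$. Give each row a *side* in $\{0,1\}$, and choose *masks* $M_2,\dots,M_n\subseteq R$. Feature 1 of a row is its side. Feature $j\ge2$ equals $\bot$ on $M_j$ and equals the side elsewhere. Masks that we do not specify are empty.

Let $M_S=\bigcap_{j\in S}M_j$, with $M_\emptyset=R$. If $r\notin M_S$, then $x^r_S$ reveals the side of $r$, so $\delta_S(r)=0$. If $r\in M_S$, then $R_S(r)=M_S$. Hence
$$\phi_C=\sum_Sw_{|S|}\,J(M_S), \tag{7}$$
where the vector $J(M)$ is defined as follows. If $M$ lies within one side, then $J(M)=0$. Otherwise, let $M^0$ and $M^1$ be its parts on the two sides, write $\bar f$ for the mean output, and put
$$J(M)=\frac{|M^0||M^1|}{|M|}\Big(\bar f(M^1)-\bar f(M^0)\Big)\Big(\frac{\mathbf 1_{M^1}}{|M^1|}-\frac{\mathbf 1_{M^0}}{|M^0|}\Big).$$
We write $e_r$ for the indicator vector of row $r$.

### D.2 A Hard Number

Counting the vertex covers of a graph is #P-complete (Provan and Ball, 1983). Fix a graph with vertex set $V$, with $\nu$ vertices and $\mu\ge1$ edges. We may assume that $\nu+\mu$ exceeds any given constant. Let $n$ and $k$ range over
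$$(\nu+\mu)^3\le n<(\nu+\mu)^3+\nu,\qquad0\le k\le\mu.$$

Let $H$ consist of one row per edge and $k$ further rows, all with side 0 and output 0. For $v\in V$, let $H_v$ be $H$ without the edges at $v$. For nonempty $T\subseteq V$, put $H_T=\bigcap_{v\in T}H_v$. Thus $|H_T|$ is $k$ plus the number of edges that $T$ leaves uncovered. Define
$$\theta=\theta(n,k)=\sum_{\emptyset\ne T\subseteq V}\frac{w_{|T|}}{w_1}\cdot\frac{|H_T|}{|H_T|+1}.$$

For any row $p$ of side 1, we have
$$J(H_T\cup\{p\})=f_p\,\frac{|H_T|\,e_p-\mathbf 1_{H_T}}{|H_T|+1}. \tag{8}$$
This remains true when $H_T$ is empty.

**Lemma 3.**

*(a) The number of vertex covers is computable in polynomial time from the values $\theta(n,k)$.*

*(b) One can compute in polynomial time an integer $L\le2^{\sqrt n}$ such that $\theta$ lies in the grid $\mathbb G=[0,2\nu]\cap L^{-1}\mathbb Z$. Every prime power dividing $L$ is at most $n^2$.*

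*Proof.* (a) Fix $n$. Let $a_d$ be the sum of $w_{|T|}/w_1$ over the nonempty sets $T$ that leave $d$ edges uncovered. The total $\sum_da_d$ is known, and
$$\sum_da_d-\theta(n,k)=\sum_{d=0}^\mu\frac{a_d}{d+k+1}.$$
The Hilbert matrix is invertible, so these equations determine $a_0$.

If $N_s$ counts the vertex covers of size $s$, then
$$a_0\prod_{j=2}^\nu(n-j)=\sum_{s=1}^\nu N_s\,s!\prod_{j=s+1}^\nu(n-j).$$
The products on the right are polynomials in $n$ of distinct degrees $0,\dots,\nu-1$. Our $\nu$ values of $n$ therefore determine every $N_s$.

(b) We have $w_s/w_1=(n-1)/\binom{n-1}s$. Thus $L\theta$ is an integer for
$$L=\operatorname{lcm}_{1\le s\le\nu}\tbinom{n-1}s\cdot\operatorname{lcm}(1,\dots,2\mu+1).$$
The first factor divides $(n-1)\cdots(n-\nu)$, so $L\le n^{\nu+2\mu+1}\le2^{\sqrt n}$. By Legendre's formula, a prime power dividing $\binom{n-1}s$ is at most $n-1$. A prime power dividing $L$ is therefore at most $(n-1)(2\mu+1)\le n^2$. Finally,
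$$0\le\theta\le(n-1)\sum_{s\ge1}\Big(\frac{\nu}{n-1}\Big)^s\le2\nu.\qquad∎$$

**Lemma 4.** *Let $K$ be a positive integer. Suppose that for any $y\in\mathbb G$ we can query a factor-$K$ approximation of a nonnegative number that is within $1/(4K^2L)$ of $|\theta-y|$. Then $\theta$ can be found with $O(K^2\log(\nu L))$ queries.*

*Proof.* The answer at $y=\theta$ is at most $1/(4KL)$. At any other grid point, the answer is within a factor $2K$ of $|\theta-y|$, and so is at least $1/(2KL)$.

Suppose that an interval of length $\lambda$ is known to contain $\theta$. Cut it into $16K^2$ equal pieces, and query one grid point in every piece that has one. Let $y^*$ receive the smallest answer.

If $\theta$ was queried, then $y^*=\theta$. Otherwise, comparison with the query in the piece containing $\theta$ gives
$$|\theta-y^*|\le4K^2\cdot\frac{\lambda}{16K^2}=\frac\lambda4.$$
In both cases, the interval of length $\lambda/2$ centered at $y^*$ contains $\theta$. Repeat until the length is below $1/L$. ∎

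All instances below have size $n^{O(1)}$. A polynomial approximation factor is therefore bounded by some integer $K=n^{O(1)}$.

### D.3 Exact Computation (Part 1)

Take the rows $H\cup\{p\}$, where $p$ has side 1, and the masks $H_v\cup\{p\}$ for $v\in V$. Let $f(x)=x_1$. Every feature takes at most two values.

By (7) and (8), $\phi_C$ is nonnegative at $p$, is nonpositive elsewhere, and sums to zero. Thus
$$m\,\Gamma_C=2\phi_C(x^p)=2w_1\theta+2w_0\frac{\mu+k}{\mu+k+1},$$
where the last term comes from $S=\emptyset$. Lemma 3(a) finishes the reduction. ∎

### D.4 Regression (Part 2)

Fix $y\in\mathbb G$, and let $\ell=\lfloor n/10\rfloor$.

**Rows.** Side 1 consists of $o,p_0,\dots,p_\ell$. Side 0 consists of $H$, the rows $b_0,\dots,b_{\ell-1}$, and one balancing row.

**Masks.** We use:

- the graph masks $H_v\cup\{p_0\}$ and $H_v\cup\{o\}$, for $v\in V$;
- the chain masks $A_j=\{p_j,b_j\}$ and $B_j=\{o,p_{j+1},b_j\}$, for $0\le j<\ell$;
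- one singleton mask for each row.

There are at most $4\ell+2\nu+2\mu+3<n-1$ of these, so we may leave $M_n$ empty.

The singleton masks allow arbitrary outputs on the rows. If $j(r)$ indexes the mask $\{r\}$, use the linear model $\sum_rf_r\mathbf 1[x_{j(r)}=\bot]$. It is a sum of depth-one trees. On the dataset it also agrees with a single tree that tests these features in turn.

**Outputs.** Set $f_{p_0}=1$ and $f_o=-1$. For $j=0,\dots,\ell-1$, set
$$f_{b_j}=f_{p_j}+2y\,2^{-j},\qquad f_{p_{j+1}}=2f_{b_j}+1+3y\,2^{-j}.$$
Choose the output of the balancing row so that the two sides have equal means. Then $J(R)=0$. All outputs have $O(n)$ bits.

**Contributing coalitions.** Graph masks from different families share no row of side 1. A graph mask and a chain mask share no row of side 0. Two distinct chain masks share a row of side 0 only in the case $A_j\cap B_j=\{b_j\}$. Singleton and empty masks lie within one side.

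Hence a nonempty coalition contributes to (7) only if it lies within one family of graph masks or consists of a single chain mask.

**The graph masks.** By (8), the contributions of the two families cancel on $H$. Their total is $w_1\theta\,(e_{p_0}-e_o)$.

**The chain masks.** The chosen outputs give
$$J(A_j)=-y2^{-j}(e_{p_j}-e_{b_j}),\qquad J(B_j)=y2^{-j}\Big(\frac{e_o+e_{p_{j+1}}}2-e_{b_j}\Big).$$
Their sum is
$$-y2^{-j}(e_{p_j}-e_o)+y2^{-j-1}(e_{p_{j+1}}-e_o),$$
which telescopes over $j$.

**The score.** Altogether,
$$\phi_C=w_1\Big[(\theta-y)(e_{p_0}-e_o)+y\,2^{-\ell}(e_{p_\ell}-e_o)\Big].$$
Therefore $m\Gamma_C/(2w_1)$ differs from $|\theta-y|$ by at most $2\nu2^{-\ell}$. For large $n$ this is below $1/(4K^2L)$, because $L\le2^{\sqrt n}$ and $K=n^{O(1)}$. Lemmas 4 and 3(a) finish the reduction. ∎

### D.5 A Single Row of a Classifier (Part 3)

Fix $y\in\mathbb G$. Let $q$ range over the maximal prime powers dividing $L$. There are at most $\sqrt n$ of them, each at most $n^2$, so trial division finds them.

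By the Chinese remainder theorem, there are integers $0\le c_q<q$ such that
$$u=y+\sum_q\frac{c_q}q$$
is an integer. Moreover, $0\le u\le2\nu+\sqrt n$.

Start with $H$, a row $p$ with side 1 and output 1, and the masks $H_v\cup\{p\}$. Add the following masks, each consisting of $p$ and new rows.

- For each $q$, add one mask with $q-1$ new rows of side 0. Give $c_q$ of them output 0 and the rest output 1. The value of $J$ at $p$ is $c_q/q$.
- Add $6u$ masks with two new rows each. One row has side 1 and output 0, and the other has side 0 and output 1. The value of $J$ at $p$ is $1/2-2/3=-1/6$.

Each new mask meets the other masks defined so far only in $\{p\}$.

Next, add rows outside these masks until the four combinations of side and output are equally frequent. This makes $J(R)=0$.

Finally, let $M_{n-1}$ and $M_n$ consist of the rows with output 1 on side 0 and on side 1, respectively. Each lies within one side, so coalitions containing either feature contribute nothing. The outputs are now computed by the depth-two tree $\mathbf 1[x_{n-1}=\bot\text{ or }x_n=\bot]$.

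We have used $O(\nu+\sqrt n)<n-1$ masks and polynomially many rows. By (7),
$$\phi_C(x^p)=w_1\Big(\theta+\sum_q\frac{c_q}q-u\Big)=w_1(\theta-y).$$
Lemmas 4 and 3(a) finish the reduction. ∎

### D.6 Hidden Markov Models (Part 4)

Take the instance of Appendix D.4, and rescale its outputs affinely into $[0,1]$. This multiplies $\Gamma_C$ by a known positive number.

Choose a hidden row $r$ uniformly. Set $X_j=x_j^r$ for $j<n$. Let $X_n$ be 1 with probability $f_r$ and 0 otherwise. This is a naive Bayes distribution, and it is an HMM whose state records $r$ and the position.

Consider the classifier $\mathbf 1[x_n=1]$. Given any set of features that excludes $n$, its conditional expectation equals that of $f_r$. So $\delta_S$ is unchanged when $n\notin S$. When $n\in S$, we have $\delta_S=0$ in both instances: feature $n$ determines the output in the new one, and $M_n$ is empty in the old one.

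The two instances therefore have the same $\Gamma_C$, and part 2 applies. ∎
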